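\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Threshold for the Convergence of Optimal Values\\ in Partially Observed Mean-Field Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partially observed mean-field control model of Tang and Meng (2016), with deterministic Lipschitz coefficients, a compact convex control set and a bounded sensor $h$. The observation noise enters the state through a coefficient $\tilde g$. We construct a smooth three-dimensional example in which the $N$-agent optimal values do not converge, even if the agents pool their observations. Its mean-field value is discontinuous in the initial state, and every positive observation delay costs at least a fixed amount. Among systems in which $|\tilde g||h_x|$ grows at most like a nondecreasing function $\gamma$, such examples exist if and only if
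$\int^\infty \frac{\log z}{z\gamma(z)}\,dz<\infty$.
When the integral diverges, the state equation is well posed, the value is continuous, and it is the limit of the delayed values and of the $N$-agent values over common decentralized policies. As an application, for an example with affine diffusion coefficients we show that the critical delay $\delta_N$ for $N$ agents satisfies $\log\log(1/\delta_N)\sim\sqrt{2\log N}$.
\end{abstract}

\section{Introduction}

\subsection{Basic Notations}

Fix $T>0$ and a probability space $(\Omega,\F,\Pp)$ carrying independent real Brownian motions $W$ and $Y$. We write $\F_t$ for their completed filtration, $\F^Y_t$ for that of $Y$, and $\E$ for expectation under $\Pp$. Systems of $N$ agents use independent copies $(W^i,Y^i)$, $1\le i\le N$, and the two filtrations then refer to all the copies. The norm of $L^2(dt\otimes d\Pp)$ is $\|\cdot\|$, and $\mathcal E$ is the stochastic exponential. The constant $C$ may change between occurrences but never depends on $N$ or on the control.

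\subsection{Formulation of the Mean-Field and $N$-Agent Problems}

The model of Tang and Meng (2016) is
\begin{equation}\label{model}
dx=b\,dt+g\,dW+\tilde g\,dW^u,\qquad dY=h\,dt+dW^u,\qquad x(0)=a\in\R^n.
\end{equation}
All coefficients are evaluated at $(t,x(t),y(t),u(t),v(t))$, where $y(t)$ and $v(t)$ are the means of the state $x(t)$ and the control $u(t)$. Controls take values in a nonempty compact convex set $U\subset\R^d$.

\begin{defn}
An \emph{admissible control} is a process $u(t)=\mathsf u(t,Y)$, where the \emph{policy} $\mathsf u$ is a $U$-valued nonanticipative Borel map. It is \emph{$\delta$-delayed} if $u(t)$ is $\F^Y_{(t-\delta)^+}$-measurable for every $t$.
\end{defn}

\begin{ass}\label{A1}
The functions $b,g,\tilde g,h,l$ of $(t,x,y,u,v)$ and the function $m$ of $(x,y)$ are deterministic, Borel, and $C^1$ in the variables other than $t$. There is a constant $K$ such that:
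\begin{itemize}
\item $h$ and the first derivatives of $b,g,\tilde g,h$ are bounded by $K$;
\item $b,g,\tilde g$ and the first derivatives of $l,m$ are bounded by $K(1+|x|+|y|)$;
\item $l$ and $m$ are bounded by $K(1+|x|+|y|)^2$.
\end{itemize}
\end{ass}

These are the assumptions of Tang and Meng, specialized to deterministic data and compact $U$.

Expectations can be taken under the reference probability or under the physical one. We treat both cases through a parameter $\alpha\in\{0,1\}$. Given a control $u$ and a bounded Borel \emph{flow} $\nu=(y,v):[0,T]\to\R^n\times U$, consider
\begin{equation}\label{frozen}
\begin{cases}
dx=(b-\tilde gh)\,dt+g\,dW+\tilde g\,dY,& x(0)=a,\\
dZ=\alpha Zh\,dY,& Z(0)=1.
\end{cases}
\end{equation}
The coefficients are locally Lipschitz with linear growth, so there is a unique strong solution. Put $d\Pp^{u,\nu}=Z(T)\,d\Pp$.

\begin{defn}
The flow $\nu$ is \emph{consistent} with $u$ if $\nu(t)=\E^{u,\nu}[(x(t),u(t))]$ for all $t$.
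\end{defn}

\begin{pro}\label{P1}
Minimize
\[
J(u,\nu)=\E^{u,\nu}\Big[\int_0^T l(t,x(t),y(t),u(t),v(t))\,dt+m(x(T),y(T))\Big]
\]
over admissible controls and their consistent flows. The infimum is $V(a)$. The infimum with $u$ restricted to be $\delta$-delayed is $V^\delta(a)$.
\end{pro}

For $\alpha=0$ this is the strong formulation of Tang and Meng. For $\alpha=1$, a consistent flow gives a weak solution of \eqref{model}, with means and cost computed under the physical probability. Their weak formulation combines the state equation of the case $\alpha=0$ with the physical expectation of the cost.

For $N$ agents, let $x^i$ solve the first equation of \eqref{frozen} with $(W^i,Y^i,u^i)$ in place of $(W,Y,u)$, and with
\[
\nu^N(t)=(y^N(t),v^N(t))=\frac1N\sum_{i=1}^N(x^i(t),u^i(t))
\]
in place of $\nu(t)$. This system always has a unique strong solution. Let $h^i,l^i,m^i$ be the values of $h,l,m$ for agent $i$, and put $d\Pp^N=\mathcal E(\alpha\sum_i\int h^i dY^i)_T\,d\Pp$.

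\begin{pro}\label{P2}
Minimize $\E^N\big[\frac1N\sum_i(\int_0^Tl^i\,dt+m^i)\big]$. The infimum over \emph{common policies}, $u^i(t)=\mathsf u(t,Y^i)$, is $V_N(a)$. The infimum over \emph{pooled controls}, $u^i(t)=\mathsf u^i(t,Y^1,\dots,Y^N)$, is $\underline V_N(a)\le V_N(a)$. The corresponding values for $\delta$-delayed controls are $V_N^\delta(a)$ and $\underline V_N^\delta(a)$.
\end{pro}

Assumption \ref{A1} does not make the drift $b-\tilde gh$ globally Lipschitz. To measure the defect, fix a nondecreasing function $\gamma:[0,\infty)\to[1,\infty)$ with $\gamma(z)\le1+z$.

\begin{ass}\label{A2}
$|\tilde g|\,|h_x|\le K\gamma(|x|+|y|)$.
\end{ass}

For $\gamma(z)=1+z$ this follows from Assumption \ref{A1}, after enlarging $K$. If $\tilde g$ is bounded or $h$ does not depend on $x$, one can take $\gamma=1$. The decisive condition is
\begin{equation}\label{test}
\int_2^\infty\frac{\log z}{z\,\gamma(z)}\,dz=\infty,
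\quad\text{equivalently}\quad
\int_1^\infty\frac{ds}{Q(s)}=\infty,\quad Q(s):=\gamma(e^{\sqrt s}).
\end{equation}
For example, if $\gamma(z)\asymp(\log z)^2(\log\log z)^p$ at infinity, then \eqref{test} holds exactly when $p\le1$.

\subsection{Related Development and Contributions of This Paper}

Maximum principles for systems with correlated state and observation noises were proved by Tang (1998) and by Wang, Wu and Xiong (2013). Tang and Meng (2016) consider mean-field systems, allow $\tilde g$ to grow linearly, and ask for four moments of the control instead of eight. Meng, Shi and Tang (2017) use the same moment condition for forward-backward systems, with bounded $\tilde g$. Xiong and Yang (2026) prove well-posedness and stability for a model with physical laws and counting observations.

A mean-field control problem is meant to approximate a large finite population. Under full observation, Lacker (2017) and Djete, Possama\"i and Tan (2022) justify this approximation for Lipschitz coefficients. Under restricted information, related limit problems are studied by Bouchard and Tan (2025), Bayraktar, Ekren, He and Zhang (2026), and Bayraktar and Kara (2026).

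The closest earlier negative result is that of Scheutzow (1987), who showed that McKean--Vlasov equations with merely locally Lipschitz coefficients can have several solutions. Erny (2022) obtains uniqueness and propagation of chaos for a class of locally Lipschitz equations by combining exponential moments with Osgood's lemma. We use both ideas. Those works concern a given uncontrolled equation. Here the coefficients of \eqref{model} are globally Lipschitz, and the main task is to bound the cost of \emph{every} control from below.

The paper makes three contributions, each valid for both values of $\alpha$.

First, Assumption \ref{A1} does not support a limit theory. We give a smooth example in which neither $V_N$ nor $\underline V_N$ converges, $V$ is discontinuous, and $V^\delta$ does not tend to $V$ as $\delta\downarrow0$ (Theorem \ref{neg}). Its controls are bounded, so stronger moment conditions on controls cannot help. We know of no earlier example with these properties. It also shows that the well-posedness lemma and the necessary conditions of Tang and Meng need an additional hypothesis (Remark \ref{smp}).

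Second, we find the exact restriction on $\gamma$. The example exists whenever \eqref{test} fails. When \eqref{test} holds, the state equation is well posed, $V$ is continuous, and $V^\delta$ and $V_N$ converge to $V$ (Theorem \ref{pos}). This positive result concerns common policies, whereas the lower bounds allow pooled controls.

Third, for an example with affine diffusion coefficients, we determine how short the delay must be for $N$ agents, including the leading constant on the doubly logarithmic scale (Theorem \ref{delay}).

The lower bounds rest on a pathwise tracking inequality (Lemma \ref{track}). It is a nonlinear relative of the fact that unstable zeros limit the accuracy of linear filters; see Kwakernaak and Sivan (1972). Section 2 proves the positive result, Section 3 constructs the example, and Section 4 treats the critical delay.

\section{Convergence of Values below the Threshold}

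\begin{thm}\label{pos}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{test} hold, and let $\alpha\in\{0,1\}$. Then every admissible control has exactly one consistent flow, $V$ is continuous, and
\[
\lim_{\delta\downarrow0}V^\delta(a)=\lim_{N\to\infty}V_N(a)=V(a),\qquad a\in\R^n.
\]
\end{thm}

The proof needs two lemmas. Call a probability \emph{tame} if its density is $\mathcal E(\sum_i\int\beta^idY^i)_T$ with progressive $|\beta^i|\le K$. The probabilities $\Pp$, $\Pp^{u,\nu}$ and $\Pp^N$ are tame.

\begin{lem}\label{apriori}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\mathbb Q$ be tame, and let initial states and deterministic flows range over bounded sets.

\emph{(a)} Solutions of \eqref{frozen} satisfy $\E^{\mathbb Q}|x(t)|^p\le e^{Cp^2}$ for $p\ge2$, and $\E^{\mathbb Q}\sup_t|x(t)|^4\le C$. The $N$-agent states satisfy the same bounds after averaging over $i$. Moreover, with $C_0$ independent of the flow,
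\begin{equation}\label{second}
\E^{\mathbb Q}|x(t)|^2\le C_0\Big(1+|a|^2+\int_0^t|y(s)|^2ds\Big).
\end{equation}

\emph{(b)} Let $x,x'$ be states driven by the same pair $(W,Y)$, with possibly random inputs $\pi=(y,u,v)$ and $\pi'=(y',u',v')$. Put $\Delta=x-x'$ and $R=1+|x|+|x'|+|y|+|y'|$, and let $h,h'$ be the two values of the sensor. Then $|h-h'|^2$ plus the $\mathbb Q$-drift of $|\Delta|^2$ is at most
\[
C\big(\gamma(R)|\Delta|^2+R^2|\pi-\pi'|^2\big).
\]
\end{lem}

\begin{proof}
Under $\mathbb Q$, the drift and diffusion coefficients of a state are bounded by $C(1+|x|+|y|)$. Hence $(1+|x|^2)^{p/2}$ has drift at most $Cp^2[(1+|x|^2)^{p/2}+|y|^p]$. The Gronwall and Burkholder--Davis--Gundy inequalities give (a). For $N$ agents one also uses $|y^N|^p\le\frac1N\sum_i|x^i|^p$.

The $x$-derivative of $b-\tilde gh$ is bounded by $C\gamma(|x|+|y|)$, and its $\pi$-derivative by $C(1+|x|+|y|)$. The functions $g,\tilde g,h$ are Lipschitz. Part (b) follows from It\^o's formula and Young's inequality.
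\end{proof}

\begin{lem}\label{modulus}
Assume \eqref{test} and fix $C_1>0$. There is a continuous nondecreasing function $\omega$ with $\omega(0)=0$, $\omega(z)\ge z$ and $\int_{0+}dz/\omega(z)=\infty$ such that
\[
\E[\gamma(R)|\Delta|^2]\le\omega(\E|\Delta|^2)
\]
on any probability space, whenever $R\ge\max(1,|\Delta|)$ and $\E R^p\le e^{C_1p^2}$ for all $p\ge2$.
\end{lem}

\begin{proof}
Split the expectation at $R=e^{\sqrt s}$ and use $\gamma(R)|\Delta|^2\le2R^3$. With $p=\sqrt s/(4C_1)$,
\[
\E[\gamma(R)|\Delta|^2]\le Q(s)\E|\Delta|^2+2e^{-p\sqrt s}\,\E R^{p+3}
\le Q(s)\E|\Delta|^2+2e^{18C_1-s/(8C_1)}.
\]
Define $\omega(z)=\inf_{s\ge0}\{Q(s)z+2e^{18C_1-s/(8C_1)}\}$. This function is concave, nondecreasing, at least $z$, and tends to $0$ at $0$. For $z<1$ we have $\omega(z)\le CzQ(8C_1\log(1/z))$, so \eqref{test} gives the divergence.
\end{proof}

We use Osgood's lemma in the following form. If a bounded measurable $D\ge0$ satisfies $D(t)\le\eta+C\int_0^t\omega(D(s))ds$ on $[0,T]$, then $\sup D$ is bounded by a quantity that depends only on $\eta,C,T,\omega$ and tends to $0$ with $\eta$.

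\begin{proof}[Proof of Theorem \ref{pos}]
\emph{Step 1: stability.} Write $\Phi(t)=\E^{u,\nu}[(x(t),u(t))]$. By \eqref{second}, consistent flows are uniformly bounded for bounded $a$. So are the iterates of $\nu\mapsto\Phi$ started from a constant flow. For two triples $(a,u,\nu)$ and $(a',u',\nu')$, set
\[
D(t)=\E^{u,\nu}\Big[|\Delta(t)|^2+\int_0^t|h-h'|^2ds\Big].
\]
The density $Z$ has bounded moments of all orders and $U$ is bounded. Therefore the two lemmas give
\begin{equation}\label{stab1}
D(t)\le|a-a'|^2+C\|u-u'\|+C\int_0^t\big(\omega(D)+|\nu-\nu'|^2\big)ds.
\end{equation}
The relative entropy of $\Pp^{u,\nu}$ with respect to $\Pp^{u',\nu'}$ on $\F_t$ is $\frac\alpha2\E^{u,\nu}\int_0^t|h-h'|^2ds$. It dominates $\E(\sqrt{Z(t)}-\sqrt{Z'(t)})^2$. By the Cauchy--Schwarz inequality, every $\F_t$-measurable $f$ satisfies
\begin{equation}\label{hell}
|\E^{u,\nu}f-\E^{u',\nu'}f|^2\le D(t)\big(\E^{u,\nu}|f|^2+\E^{u',\nu'}|f|^2\big).
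\end{equation}
Consequently
\begin{equation}\label{stab2}
|\Phi(t)-\Phi'(t)|^2\le CD(t)+C\,\E|u(t)-u'(t)|^2,
\end{equation}
where the last term is needed only for the control component of $\Phi$.

\emph{Step 2: well-posedness, continuity and delay.} Fix $a,u$, and let $\nu_j$ be the iterates above. Let $D_{ij}$ correspond to $(\nu_i,\nu_j)$. Then
\[
D_{ij}(t)\le C\int_0^t\big(\omega(D_{ij})+D_{i-1,j-1}\big)ds .
\]
These functions are uniformly bounded. Fatou's lemma and Osgood's lemma give $\limsup_{i,j\to\infty}D_{ij}(t)=0$. By \eqref{stab2}, $\nu_j$ converges pointwise and boundedly to a flow $\nu$. Applying \eqref{stab1} and \eqref{stab2} to $(\nu_j,\nu)$ shows that $\nu$ is consistent.

For two consistent flows, the same inequalities give
\[
D(t)\le|a-a'|^2+C\|u-u'\|+C\int_0^t\omega(D)\,ds.
\]
This proves uniqueness. Together with \eqref{hell} and the bounds on $l,m$, it also shows that the cost is uniformly continuous in $(a,u)$ for bounded $a$. Thus $V$ is continuous. The shift $u(\cdot-\delta)$, extended by a fixed point of $U$ on $[0,\delta)$, is $\delta$-delayed and converges to $u$ in norm. Thus $V^\delta(a)\to V(a)$.

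\emph{Step 3: $N$ agents.} We combine a coupling with the relative entropy method, for which see Jabin and Wang (2018). Fix a common policy with consistent flow $\nu$. Let $\xi^i$ solve \eqref{frozen} with $(W^i,Y^i,u^i,\nu)$, and let $\bar h^i$ be its sensor value. Under the probability $\bar\Pp$ with density $\mathcal E(\alpha\sum_i\int\bar h^idY^i)_T$, the pairs $(\xi^i,u^i)$ are independent copies of the mean-field pair.

Fix $A>2|a|^4$. Let $\tau$ be the first time at which $\frac1N\sum_i(|x^i|^4+|\xi^i|^4)\ge A$, capped at $T$. By Lemma \ref{apriori}, $\Pp^N(\tau<T)\le C/A$. Set
\[
D_N(t)=\frac1N\sum_i\E^N\Big[|x^i-\xi^i|^2(t\wedge\tau)+\int_0^{t\wedge\tau}|h^i-\bar h^i|^2ds\Big].
\]
The relative entropy of $\Pp^N$ with respect to $\bar\Pp$ on $\F_{t\wedge\tau}$ is at most $ND_N(t)$.

Let $f$ be a real Borel function with $|f(x,u)|\le C(1+|x|^2)$. Let $X_i$ be $f(\xi^i(t),u^i(t))$ minus its $\bar\Pp$-mean, and let $\bar X=\frac1N\sum_iX_i$. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives
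\[
\bar\E\exp\Big(\beta\sum_iX_i-\frac{\beta^2}2\sum_iX_i^2\Big)\le e^{CN\beta^2},\qquad\beta\in\R.
\]
On $\{t\le\tau\}$ we have $\sum_iX_i^2\le C_AN$. Chernoff's bound then gives $\bar\Pp(|\bar X|>z,\ t\le\tau)\le2e^{-Nz^2/C_A}$. Hence $\bar\E\exp(c_AN\bar X^21_{\{t\le\tau\}})\le2$ for some $c_A>0$. The exponent is $\F_{t\wedge\tau}$-measurable, so the entropy inequality yields
\begin{equation}\label{lln}
\E^N[\bar X^21_{\{t\le\tau\}}]\le C_A\big(D_N(t)+N^{-1}\big).
\end{equation}

Taking coordinate functions for $f$ gives the same bound for $\E^N[|\nu^N(t)-\nu(t)|^21_{\{t\le\tau\}}]$. Now apply Lemma \ref{apriori}(b) to each pair $(x^i,\xi^i)$. Before $\tau$, the average over $i$ of $R^2$ is at most $C_A$. Lemma \ref{modulus}, used on $\Omega\times\{1,\dots,N\}$, therefore gives
\[
D_N(t)\le\frac{C_A}N+C_A\int_0^t\omega(D_N)\,ds.
\]
So $\sup_tD_N(t)\to0$, uniformly over policies.

Finally apply \eqref{lln} with $f=l(t,\cdot,y(t),\cdot,v(t))$ and $f=m(\cdot,y(T))$. On $\{\tau=T\}$, the difference between the agents' average cost and $J(u,\nu)$ tends to $0$ in $L^1(\Pp^N)$, uniformly over policies. The event $\{\tau<T\}$ contributes at most $CA^{-1/2}$. Letting $N\to\infty$ and then $A\to\infty$ proves $V_N(a)\to V(a)$.
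\end{proof}

\section{Lower Bounds above the Threshold}

Throughout this section, \eqref{test} fails. Choose a smooth function $\Gamma$ with bounded derivatives of all positive orders such that
\begin{equation}\label{Gamma}
|\Gamma(r)|\le2\gamma(|r|)\quad(r\in\R),\qquad \Gamma(r)\ge\gamma(r/4)\quad(r>0).
\end{equation}
One choice is $\Gamma(r)=G(\sqrt{1+r^2})$, where $G(z)=\int\gamma(sz)\rho(s)ds$ and $\rho$ is a smooth probability density supported in $[1/4,1/2]$. Indeed, a change of variables gives $|G^{(j)}(z)|\le C_j\gamma(z)z^{-j}$, and \eqref{Gamma} follows from monotonicity and $\gamma(1)\le2$.

Take $T=4$ and $U=[0,2\pi]$. Let $\chi_0\ge0$ be smooth and supported in $[0,1]$, with $\int\chi_0^2dt=1$. Let $\chi_1:[0,4]\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,4]$. Let $\psi:\R\to[0,1]$ be smooth with bounded derivatives and $\psi(0)=0$. The state is $x=(r,\theta,w)$, and $\langle\cdot\rangle$ denotes the mean in Problem \ref{P1} or the empirical mean in Problem \ref{P2}. The system is
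\begin{equation}\label{ex}
\begin{cases}
dr=\chi_0\,r\,dW^u,\\
d\theta=\chi_1\langle w\rangle\,dW+\chi_1\Gamma(r)\,dW^u,\\
dw=\chi_1\big[1-\cos(\theta-u)+\psi(\langle r\rangle-1)\big]dt,\\
dY=\chi_1\sin(u-\theta)\,dt+dW^u.
\end{cases}
\end{equation}
It starts from $a_\eps=(1,0,\eps)$ with $0\le\eps\le1$. The cost is $\langle w\rangle(4)$, that is, $l=0$ and $m(x,y)=y_3$.

Each agent thus tracks a phase $\theta$, and the accumulated tracking error of the population sets the level of the hidden noise. The data are smooth and satisfy Assumption \ref{A1}. Since $\chi_0\chi_1=0$, they also satisfy Assumption \ref{A2}.

\begin{thm}\label{neg}
Suppose that \eqref{test} fails. There is $c_*>0$, independent of $\alpha\in\{0,1\}$ and of $\psi$, for which system \eqref{ex} has the following properties.
\begin{enumerate}
\item[(i)] For each $\eps\in[0,1]$, every control has a consistent flow. For $\eps=0$, some control has both a consistent flow of cost $0$ and one of cost at least $c_*$. In particular $V(a_0)=0$.
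\item[(ii)] $V(a_\eps)\ge c_*$ for every $\eps\in(0,1]$.
\item[(iii)] $V^\delta(a_0)\ge c_*$ for every $\delta>0$.
\item[(iv)] If $\psi(z)=\sin^2z$, then $\liminf_N\underline V_N(a_0)\ge c_*$.
\item[(v)] For a suitable $\psi$, $\liminf_NV_N(a_0)=0$ and $\limsup_N\underline V_N(a_0)\ge c_*$. Since $0\le\underline V_N(a_0)\le V_N(a_0)$, neither sequence converges.
\end{enumerate}
\end{thm}

We handle the two problems together. In Problem \ref{P1}, read $N=1$ and $\Pp^N=\Pp^{u,\nu}$, where $\nu$ is any consistent flow. Write $\sigma=\langle w\rangle$. In both problems $\sigma$ is adapted, Lipschitz and nondecreasing, with values in $[0,10]$.

On $[0,1]$ the sensor vanishes, so $\Pp^N=\Pp$ on $\F_1$. For $t\ge1$ we have $r^i(t)=e^{G_i-1/2}$, where the variables $G_i=\int\chi_0\,dY^i$ are independent standard normals. In Problem \ref{P1} it follows that $\langle r\rangle=1$, so $\psi$ plays no role there. Define the \emph{gains} $\Lambda^i=\Gamma(r^i(1))\ge1$, and let $\Lambda$ have their common law. Equation \eqref{frozen} for the phase is
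\begin{equation}\label{phase}
d\theta^i=\chi_1\sigma\,dW^i+\chi_1\Lambda^i dY^i+\chi_1^2\Lambda^i\sin(\theta^i-u^i)\,dt.
\end{equation}
The next lemma says that agents with large gains cannot be tracked once any hidden noise is present.

\begin{lem}\label{track}
Let $2\le s<s+\tau\le4$, $0<\eta\le1$ and $\lambda\ge200$ be constants with
\begin{equation}\label{window}
\lambda\tau\ge16\log(5\lambda/\eta^2).
\end{equation}
Put $I=\{i:\Lambda^i\ge\lambda\}$ and $L=\sum_{i=1}^N\int_s^{s+\tau}(1-\cos(\theta^i-u^i))\,dt$. For all pooled controls,
\[
\Pp^N\big(L\le|I|\tau/8\,\big|\,\F_s\big)\le e^{-|I|\lambda\tau/512}
\qquad\text{on }\{\sigma(s)\ge\eta\}.
\]
\end{lem}

\begin{proof}
Work on the $\F_s$-event where $\sigma(s)\ge\eta$ and $I\ne\emptyset$. Steps 1 and 2 take place under $\Pp$ in the filtration $\mathscr G_t=\F_t\vee\F^Y_T$, in which the $W^i$ remain independent Brownian motions. Fix $i\in I$ and drop the index.

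\emph{Step 1: a comparison path.} For $z\in\R$, solve pathwise
\[
\xi(t)=z+\Lambda(Y(t)-Y(s))+\Lambda\int_s^t\sin(\xi-u)\,dt'.
\]
The map $z\mapsto\xi(s+\tau)$ commutes with translation by $2\pi$. Its derivative is $\exp(\Lambda\int_s^{s+\tau}\cos(\xi-u)dt)$. By the mean value theorem, some $z\in[0,2\pi]$ gives
\begin{equation}\label{zero}
\int_s^{s+\tau}\cos(\xi-u)\,dt=0.
\end{equation}
Choose the least such $z$. The gain and the control are functions of the observations, so the whole path $\xi$ is $\mathscr G_0$-measurable.

\emph{Step 2: a pathwise bound.} Put
\[
\Delta=\theta-\xi,\qquad S=\sin^2(\Delta/2),\qquad c_1=\cos(\theta-u),\qquad c_2=\cos(\xi-u).
\]
By \eqref{phase}, $d\Delta=\sigma\,dW+\Lambda(\sin(\theta-u)-\sin(\xi-u))\,dt$. We use the identity
\[
\tfrac12\sin\Delta\,\big(\sin(\theta-u)-\sin(\xi-u)\big)=S(c_1+c_2),
\]
which is familiar from sinusoidally coupled oscillators (Watanabe and Strogatz, 1994). It gives
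\[
dS=\Big[\Lambda S(c_1+c_2)+\frac{\sigma^2}4(1-2S)\Big]dt+\frac\sigma2\sin\Delta\,dW.
\]
Now set
\[
\beta=\frac{\sigma^2}{4\Lambda},\qquad F=\log(S+\beta),\qquad q=\frac S{S+\beta}.
\]
Then $\sigma^2/(S+\beta)=4\Lambda(1-q)$. By It\^o's formula, $F$ has drift
\begin{equation}\label{drift}
\Lambda\big[q(c_1+c_2)+(1-q)(1-2q)\big]-\frac{\sigma^2}2q(1-q)+\frac{\dot\beta}{S+\beta},
\end{equation}
and its quadratic variation has rate $4\Lambda q(1-q)(1-S)\le\Lambda$.

We have $qc_1\ge q-(1-c_1)$ and
\[
q(1+c_2)+(1-q)(1-2q)\ge\tfrac38+\tfrac12c_2.
\]
The latter inequality is affine in $c_2$, so it suffices to check $c_2=\pm1$. There it reads $2(q-\frac14)^2\ge0$ and $2(q-\frac34)^2\ge0$. Also $\dot\beta\ge0$ and $\sigma^2/8\le\Lambda/16$. Hence \eqref{drift} is at least
\[
\Lambda\big[\tfrac5{16}+\tfrac12c_2-(1-c_1)\big].
\]
On the other hand,
\[
F(s+\tau)-F(s)\le\log\frac{4\Lambda+100}{\eta^2}\le\log\frac{5\Lambda}{\eta^2}\le\frac{\Lambda\tau}{16},
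\]
by \eqref{window} and because $z^{-1}\log(5z/\eta^2)$ decreases for $z\ge200$. Integrating the drift bound and using \eqref{zero}, we obtain
\[
\int_s^{s+\tau}(1-c_1)\,dt\ge\frac\tau4+M^i .
\]
Here $M^i$ is a stochastic integral against $W^i$ over $[s,s+\tau]$, with quadratic variation at most $\tau/\lambda$.

Let $\ell=|I|\tau/8$. Summing over $I$ gives $L\ge2\ell+\sum_{i\in I}M^i$. The sum has quadratic variation at most $8\ell/\lambda$, so the exponential martingale inequality gives
\begin{equation}\label{ref}
\Pp(L\le\ell\mid\F_s)\le e^{-\ell\lambda/16}.
\end{equation}

\emph{Step 3: change of probability.} The point is that the information in all the observations is controlled by the loss. Since $\sin^2z\le2(1-\cos z)$, we have $\sum_i\int_s^{s+\tau}|h^i|^2dt\le2L$. Let $\zeta$ be the ratio of the densities of $\Pp^N$ at times $s+\tau$ and $s$. Then
\[
\zeta^2\le e^{2L}\,\mathcal E\Big(2\alpha\sum_i\int_s^\cdot h^idY^i\Big)_{s+\tau}.
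\]
Thus $\E[\zeta^21_{\{L\le\ell\}}\mid\F_s]\le e^{2\ell}$. By the Cauchy--Schwarz inequality and \eqref{ref},
\[
\Pp^N(L\le\ell\mid\F_s)\le e^{\ell-\ell\lambda/32}\le e^{-\ell\lambda/64}. \qedhere
\]
\end{proof}

Losses of rare agents with large gains raise the noise level, which then defeats the tracking of more numerous agents with smaller gains. To iterate this, put
\[
p_k=e^{-2^k},\qquad\lambda_k=Q(2^k),\qquad\tau_k=144\cdot2^k/\lambda_k.
\]
Since \eqref{test} fails and $Q$ is nondecreasing, $\sum_k\tau_k<\infty$. By \eqref{Gamma},
\[
\Pp(\Lambda\ge\lambda_k)\ge\Pp(G_1\ge2^{k/2}+2)=p_k^{1/2+o(1)}.
\]
Also $\lambda_k\to\infty$ and $\lambda_k\le1+e^{2^{k/2}}$. We can therefore fix $k_0\ge2$ such that
\begin{equation}\label{k0}
\sum_{k\ge k_0}\tau_k\le\frac12,\qquad
200\le\lambda_k\le\frac1{5p_k},\qquad
\Pp(\Lambda\ge\lambda_k)\ge2p_k\qquad(k\ge k_0).
\end{equation}
Set $c_*=p_{k_0}^2$. For large $N$, let $k_N$ be the largest $k$ with $2^k\le\frac23\log N$.

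\begin{lem}\label{cascade}
\emph{(a)} In Problem \ref{P1}, every consistent flow with $\sigma(3)>0$ has $\sigma(4)\ge c_*$.

\emph{(b)} Suppose that $0<\eta_N\le1$ and $1\le\lambda_N^*\le N$ satisfy
\[
N\,\Pp(\Lambda\ge\lambda_N^*)\to\infty,\qquad\log(N/\eta_N)=o(\lambda_N^*).
\]
Then in Problem \ref{P2}, $\Pp^N(\sigma(3)\ge\eta_N,\ \sigma(4)<c_*)\to0$, uniformly over $\psi$ and over pooled controls.
\end{lem}

\begin{proof}
For $k\ge k_0$, \eqref{k0} shows that $(\eta,\lambda,\tau)=(p_{k+1}^2,\lambda_k,\tau_k)$ satisfies \eqref{window}. Moreover $\lambda_k\tau_k\ge512$ and $\tau_k/8\ge p_k$.

(a) Here $\sigma$ is deterministic. If $\sigma(s)\ge p_{k+1}^2$ and $3\le s\le4-\tau_k$, then Lemma \ref{track} gives
\[
\sigma(s+\tau_k)\ge\E^{u,\nu}L\ge2p_k(1-e^{-1})\frac{\tau_k}8\ge p_k^2.
\]
Start at $s=3$ with $k\ge k_0$ so large that $\sigma(3)\ge p_{k+1}^2$, and descend to $k_0$. This takes time at most $1/2$.

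(b) With probability tending to one, some agent has gain at least $\lambda_N^*$. For large $N$, Lemma \ref{track} applies with $(s,\tau,\eta,\lambda)=(3,\frac12,\eta_N,\lambda_N^*)$. Outside an event of probability $o(1)$, the inequality $\sigma(3)\ge\eta_N$ therefore implies
\[
\sigma(7/2)\ge\frac1{16N}\ge N^{-4/3}\ge p_{k_N+1}^2.
\]
For $k_0\le k\le k_N$ we have $Np_k\ge N^{1/3}$. By Chebyshev's inequality, at least $Np_k$ agents have gain at least $\lambda_k$, except with probability $2N^{-1/3}$. Given this and $\sigma(s)\ge p_{k+1}^2$, Lemma \ref{track} gives
\[
\sigma(s+\tau_k)\ge L/N\ge p_k\tau_k/8\ge p_k^2,
\]
except with probability $e^{-N^{1/3}}$. Apply this for $k=k_N,\dots,k_0$ on consecutive intervals starting at $7/2$. There are $O(\log\log N)$ steps, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Part (ii) follows from Lemma \ref{cascade}(a), since $\sigma(3)\ge\eps$.

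\emph{Part (i).} Fix $u$ and take $y_1=1$. The only other component of the flow that enters the coefficients is $\sigma$. Let $\mathcal K$ be the set of nondecreasing $2$-Lipschitz functions on $[0,4]$ with initial value in $[0,1]$. It is convex and compact in $C([0,4])$. The map
\[
(\eps,\sigma)\longmapsto\eps+\E\Big[Z(4)\int_0^\cdot\chi_1(1-\cos(\theta-u))\,dt\Big]
\]
sends $[0,1]\times\mathcal K$ into $\mathcal K$. It is continuous for the following reason. Given $\F_1$, equation \eqref{phase} has Lipschitz constant $\Lambda$. Hence $\theta$ and $Z(4)$ depend continuously on $\sigma$ in probability, and $Z(4)$ is bounded in $L^2$.

Schauder's theorem now gives a fixed point, and so a consistent flow, for each $\eps$. Let $\eps\downarrow0$ along a sequence for which the fixed points converge. By (ii), the limit gives a consistent flow for $\eps=0$ with $\sigma(4)\ge c_*$.

Next define
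\begin{equation}\label{ubar}
\bar\theta(t)=\Lambda\int_0^t\chi_1\,dY,\qquad\bar u(t)=\bar\theta(t)\bmod2\pi .
\end{equation}
Both vanish for $t\le1$, so $\bar u$ is admissible. For $\eps=0$, the choice $\theta=\bar\theta$, $w=\sigma=0$ solves the system. Thus $\bar u$ also has a consistent flow of cost $0$.

\emph{Part (iii).} We may assume $\delta\le1$. Suppose that a $\delta$-delayed control has a consistent flow with $\sigma(3)=0$. Then $\theta=u$ modulo $2\pi$ almost everywhere on $[2,3]\times\Omega$. By \eqref{phase},
\[
\theta(t)=\theta(2)+\Lambda(Y(t)-Y(2)),\qquad2\le t\le3.
\]
For $2<t\le2+\delta$, the variable $u(t)$ is $\F_2$-measurable, while $\theta(t)$ has a conditional density given $\F_2$ under $\Pp$. This is a contradiction. So $\sigma(3)>0$, and Lemma \ref{cascade}(a) applies.

\emph{Part (iv).} For large $N$, take
\[
\lambda_N^*=\lambda_{k_N},\qquad\eta_N=\exp\big(-\sqrt{\lambda_N^*\log N}\big).
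\]
Since $2^{k_N}>\frac13\log N$ and $\tau_k\to0$, we have $\log N=o(\lambda_N^*)$. Thus Lemma \ref{cascade}(b) applies, and $\eta_N$ tends to $0$ faster than every power of $1/N$. Let $z_N=\langle r\rangle(1)-1$. By the central limit theorem,
\begin{equation}\label{clt}
\Pp(N^{-1}\le|z_N|\le N^{-1/4})\to1.
\end{equation}
Every control gives $\sigma(3)\ge\psi(z_N)$. For $\psi=\sin^2$, this is at least $\eta_N$ with probability tending to one. Lemma \ref{cascade}(b) gives (iv).

\emph{Part (v).} Let $N_j=2^{256^j}$. Choose a smooth $\varphi:\R\to[0,1]$, compactly supported in $(1/8,2)$ and equal to $1$ on $[1/4,1]$. For a large $j_0$, put
\[
\psi(z)=\sum_{j\ge j_0}\eta_{N_j}\,\varphi\Big(\frac{\log(1/|z|)}{\log N_j}\Big),\qquad\psi(0)=0.
\]
The terms have disjoint supports. The $p$th derivative of the $j$th term is at most $C_p\eta_{N_j}N_j^{2p}$ in absolute value, which is summable in $j$. Hence $\psi$ is smooth with bounded derivatives.

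For $N=N_j$, we have $\psi(z_N)=\eta_N$ on the event in \eqref{clt}. As in (iv), $\liminf_j\underline V_{N_j}(a_0)\ge c_*$.

For $N=N_j^{16}$, the same event gives $\log(1/|z_N|)/\log N_j\in[4,16]$, so $\psi(z_N)=0$. Let each agent use \eqref{ubar}. By pathwise uniqueness for the $N$-agent system, $\sigma\equiv0$ on this event. Since $\sigma\le10$, it follows that $V_N(a_0)\to0$ along this subsequence.
\end{proof}

\begin{rmk}
The identity $V(a_0)=0$ uses the convention that the infimum runs over all consistent flows. Part (v) does not depend on this convention, because it concerns only well-posed finite systems. Partial observation is essential in the example. Agents who see their phases can take $u^i=\theta^i\bmod2\pi$, at a cost of at most $\eps+3\,\E\psi(z_N)$, which tends to $\eps$.
\end{rmk}

\begin{rmk}\label{smp}
The mean-field cost in \eqref{ex} is deterministic, so (i)--(iii) also hold in the weak formulation of Tang and Meng (2016). Part (i) contradicts the uniqueness assertion of their Lemma 1.4.

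To test their necessary conditions, add a control $u_2\in[-1,1]$ with mean $v_2$. Add $\chi_0u_2^2$ to the drift of $w$, and take $l=\frac12c_*\chi_0v_2$ and $\eps=0$. Unless $\chi_0u_2=0$ almost everywhere, we have $0<\sigma(1)\le1$, and Lemma \ref{cascade}(a) gives a total cost of at least $c_*/2$. Hence $(\bar u,0)$ and its zero-cost state form an optimal pair. Along this pair, their Hamiltonians satisfy $H_{u_2}=0$ and $H_{v_2}=\frac12c_*\chi_0$, whatever the adjoint processes are. This violates the inequalities in their Theorems 2.1 and 3.5. The difficulty does not arise in their linear-quadratic model, where $h_x=0$.
\end{rmk}

\section{Application}

We now ask how quickly $N$ agents must react. Take $\gamma(z)=1+z$, $\Gamma(r)=1+r$, $\psi=0$ and $\eps=0$ in \eqref{ex}. Then \eqref{Gamma} holds, and both diffusion coefficients are affine in the state and its mean. The policy \eqref{ubar} gives $V_N(a_0)=0$ for every $N$.

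\begin{thm}\label{delay}
For this system, let $\alpha\in\{0,1\}$ and
\[
\delta_N=\exp\big(-\exp(\kappa\sqrt{2\log N})\big),\qquad\kappa>0.
\]
If $\kappa<1$, then $\liminf_N\underline V_N^{\delta_N}(a_0)\ge c_*$. If $\kappa>1$, then $V_N^{\delta_N}(a_0)\to0$.
\end{thm}

In particular, no delay of the form $N^{-p}$ is short enough, even when observations are pooled.

\begin{proof}
Write $\delta=\delta_N$, and note that $N\delta\to0$. Choose $\kappa'$ strictly between $\kappa$ and $1$, and put $\lambda_N^*=\exp(\kappa'\sqrt{2\log N})$. Since $\Lambda^i=1+e^{G_i-1/2}$,
\begin{equation}\label{tail}
N\,\Pp(\Lambda\ge\lambda_N^*)=N^{1-\kappa'^2+o(1)}.
\end{equation}

\emph{The case $\kappa<1$.} Lemma \ref{cascade}(b) applies with $\eta_N=\delta^4$. It remains to show that $\Pp^N(\sigma(3)<\delta^4)\to0$, uniformly over $\delta$-delayed pooled controls.

Consider agent $1$ and drop the index. Under $\Pp^N$, the process $B=Y-\alpha\int h\,dt$ is a Brownian motion. For $2\le t\le2+\delta$, equation \eqref{phase} gives
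\[
\theta(t)-u(t)=X(t)+\int_2^t\sigma\,dW-(1-\alpha)\Lambda\int_2^th\,ds,
\]
where $X(t)=\theta(2)-u(t)+\Lambda(B(t)-B(2))$. The last term is at most $\Lambda\delta$ in absolute value. On $\{\sigma(3)<\delta^4\}$, the stochastic integral equals $\int_2^t(\sigma\wedge\delta^4)\,dW$. By Doob's inequality, the latter stays in $[-\delta,\delta]$ except with probability $\delta^7$.

For $t\in[2+\delta/2,2+\delta]$, the control $u(t)$ is $\F_2$-measurable. The conditional density of $X(t)$ modulo $2\pi$ is therefore at most $C(1+1/(\Lambda\sqrt\delta))$. It follows that
\[
\Pp^N\big(\operatorname{dist}(X(t),2\pi\mathbb Z)\le3\Lambda\delta\big)\le C(\delta\,\E\Lambda+\sqrt\delta)\le C\sqrt\delta.
\]
By Markov's inequality, except with probability $C\sqrt\delta$, this distance exceeds $3\Lambda\delta$ on a set of times of measure at least $\delta/4$.

Outside these exceptional events, $\sigma(3)<\delta^4$ would force $\operatorname{dist}(\theta-u,2\pi\mathbb Z)\ge\delta$ at those times. There $1-\cos(\theta-u)\ge\delta^2/4$, so $\sigma(3)\ge\delta^3/(16N)>\delta^4$ for large $N$. This is impossible, which proves the lower bound.

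\emph{The case $\kappa>1$.} Define $\bar\theta^i$ by \eqref{ubar}, and let it vanish at negative times. Use the $\delta$-delayed common policy $u^i(t)=\bar\theta^i(t-\delta)\bmod2\pi$. Put
\[
\Delta^i=\theta^i-\bar\theta^i,\qquad\rho^i(t)=\bar\theta^i(t)-\bar\theta^i(t-\delta),\qquad\Lambda_*=\max_i\Lambda^i.
\]
Then $\E^N[|\rho^i(t)|^2\mid\F_1]\le4\Lambda_*^2\delta$, and
\[
d\Delta^i=\chi_1\sigma\,dW^i+\chi_1^2\Lambda^i\sin(\Delta^i+\rho^i)\,dt,\qquad
\dot\sigma\le\frac1N\sum_i|\Delta^i+\rho^i|.
\]
Let $f(t)=\E^N[\sigma(t)^2+\frac1N\sum_i|\Delta^i(t)|^2\mid\F_1]$. It\^o's formula gives
\[
f(t)\le C\Lambda_*\int_1^t\big(f(s)+\Lambda_*^2\delta\big)\,ds,
\]
so $f(4)\le\delta e^{C\Lambda_*}$. Since $\sigma\le10$,
\[
V_N^{\delta}(a_0)\le\big(\delta e^{C\lambda_N^*}\big)^{1/2}+10N\,\Pp(\Lambda\ge\lambda_N^*).
\]
The first term tends to $0$ because $\kappa'<\kappa$. The second tends to $0$ by \eqref{tail}, because $\kappa'>1$.
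\end{proof}

\end{document}
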